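\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textbf{Hadamard Factorization of Hurwitz-Stable Polynomials:
NP-Hardness in Unbounded Degree and an Exact Criterion in Degree Five}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question whether a Hurwitz-stable polynomial of degree \(n\) is the
Hadamard product of \(m\) Hurwitz-stable polynomials of degree \(n\) is
considered. For \(n=5\) and equal factors, it is answered by the stability
threshold of Alseidi, Alsaidi, and Garloff, which is the zero of one scalar
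function. It is shown that, for \(n=5\), the same function also settles the
case of arbitrary factors, although its zero does not. Two lower bounds limit
any extension to higher degrees. For every fixed \(m\ge2\), the question is
NP-hard when the degree is unbounded. Moreover, for even \(n\), every criterion
based on the signs of polynomials in the coefficients has a degree sum which is
exponential in \(n\); for \(m=2\), this sum is at least \(2^{n/6-5}-1\). The
second bound is unconditional. It comes from a line segment of stable
polynomials along which factorizability is lost and regained exponentially
often.
\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:introduction}

Let \(H_n\) be the set of monic real polynomials
\[
f(x)=\sum_{k=0}^{n}a_kx^{n-k},\qquad a_0=1,
\]
which are (Hurwitz-) stable, i.e., whose zeros have negative real parts. Their
coefficients are positive. The \textit{Hadamard product} \(f\circ g\) of two
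polynomials of the same degree is formed by multiplying corresponding
coefficients, and the \textit{Hadamard power} \(f^{[p]}\), \(p>0\), has the
coefficients \(a_k^p\). For an integer \(m\ge1\), put
\[
F_{n,m}=\{\,g_1\circ\dots\circ g_m:\ g_1,\dots,g_m\in H_n\,\}.
\]
This set is open, and \(F_{n,m}\subset H_n\) by the theorem of Garloff and
Wagner \cite{GarloffWagner}. The members of \(F_{n,2}\) are said to have a
\textit{Hadamard factorization}.

Garloff and Srinivasan observed that all stable polynomials of degree at most
three have such a factorization, and found one of degree four which has none
\cite{GarloffSrinivasan}. Necessary conditions were derived by
Loredo-Villalobos and Aguirre-Hern\'andez \cite{Loredo}. Bia{\l}as and G\'ora
showed that \(F_{n,2}\ne H_n\) for all \(n\ge4\) \cite{BialasGora2020}. They
also gave a sufficient condition and recorded the characterization of
\(F_{n,2}\) as an open problem \cite[Section~3.2.1 and
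Remark~2]{BialasGora2021}. The related problem of describing the polynomials
which preserve stability under Hadamard multiplication was solved up to degree
five by Kudra \cite{Kudra}.

The natural test for membership in \(F_{n,m}\) is the stability of the root
\(f^{[1/m]}\). It is always sufficient, and in degree four it is also
necessary, cf.\ \cite{BialasGora2020,BialasGora2021} for \(m=2\). To see this,
use the parameters
\begin{equation}
u=\frac{a_3}{a_1a_2},\qquad
v=\frac{a_2a_5}{a_3a_4},\qquad
w=\frac{a_1a_4}{a_2a_3},
\label{eq:uvw}
\end{equation}
which are multiplicative under the Hadamard product. In degree four, stability
means \(u+w<1\), and H\"older's inequality applies.

In degree five, the stability of the square root was characterized by Alsaafin
et al.\ \cite{Alsaafin}, and Bia{\l}as et al.\ proved that all powers with
\(p>1\) preserve stability \cite{BialasCiezKudra}. Recently, Alseidi, Alsaidi,
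and Garloff treated all positive exponents \cite{AAG}. They introduced the
function
\begin{equation}
h_f(p)=\ln W(u^p,v^p)-p\ln w,
\qquad
W(u,v)=\frac{(1-u)(1-v)}{(1-uv)^2},
\label{eq:h}
\end{equation}
and proved for \(f\in H_5\) that \(h_f''<0\), that \(h_f\) has a unique zero
\(p_*(f)\), which lies in \((0,1)\), and that
\begin{equation}
f^{[p]}\in H_5\iff h_f(p)>0\iff p>p_*(f).
\label{eq:AAG}
\end{equation}
Hence \(f\) is a product of \(m\) \emph{equal} stable factors exactly when
\(p_*(f)<1/m\).

We ask how far this criterion can be improved, first to arbitrary factors and
then to arbitrary degrees. The first step is possible: for \(f\in H_5\),
\[
f\in F_{5,m}\iff
h_f(p)>(mp-1)\ln4\ \text{ for some }p\in[1/m,1].
\]
To our knowledge, no characterization in degree five was previously available,
even for \(m=2\). The zero of \(h_f\) alone does not suffice, since the
thresholds of the members of \(F_{5,m}\) come arbitrarily close to \(1\).

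Our main results are two lower bounds for the second step. For each fixed
\(m\ge2\), deciding whether a stable polynomial belongs to \(F_{n,m}\) is
NP-hard if \(n\) is part of the input. Furthermore, for even \(n\), polynomials
in the coefficients whose signs decide this question must have a degree sum
which grows exponentially with \(n\). For stability itself, the Hurwitz
determinants give the degree sum \(n(n+1)/2\). Thus the problem recorded in
\cite{BialasGora2021} has no solution by polynomial inequalities comparable in
degree to the Routh--Hurwitz criterion.

The lower bounds are proved in Section~\ref{sec:main}. Section~\ref{sec:five},
which can be read independently, contains the criterion in degree five, the
resulting factorization threshold, and examples. Open questions are collected
in Section~\ref{sec:conclusion}.

\section{Main Results}
\label{sec:main}

We construct stable polynomials whose even and odd parts have most of their
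zeros in a very short interval. Every Hadamard factorization of such a
polynomial essentially distributes a prescribed list of linear multipliers
among the factors. The parameter \(u\) then forces this distribution to solve a
subset product problem.

\subsection{Multipliers Preserving Stability}

Let \(n=2N\) with \(N\ge2\). For a monic polynomial \(f\) of degree \(n\) with
positive coefficients, put
\[
E_f(y)=\sum_{j=0}^{N}a_{2j}y^j,\qquad
O_f(y)=\sum_{j=0}^{N-1}a_{2j+1}y^j .
\]
By the \textit{nodes} of a polynomial we mean the negative reciprocals of its
zeros, counted with multiplicity. The Hermite--Biehler theorem
\cite[Chapter~XV]{Gantmacher} states that \(f\in H_{2N}\) if and only if
\begin{equation}
E_f=\prod_{i=1}^{N}(1+r_iy),\quad
O_f=a_1\prod_{i=1}^{N-1}(1+s_iy),\quad
0<r_1<s_1<r_2<\dots<s_{N-1}<r_N.
\label{eq:HB}
\end{equation}
Equivalently, \(E_f\) has \(N\) simple negative zeros, and \(O_f/E_f\) has a
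positive residue at each of them. In particular, for fixed \(E_f\), the
polynomials \(O_f\) which yield stability form a convex cone. From
\eqref{eq:HB} we also get
\begin{equation}
u(f)=\frac{s_1+\dots+s_{N-1}}{r_1+\dots+r_N}<1 .
\label{eq:u}
\end{equation}

For \(c>0\), the operator \(L_c=1+cy\,\frac{d}{dy}\) multiplies the coefficient
of \(y^j\) by \(1+cj\). Let \(T_{c,c'}f\) be the polynomial whose two parts are
\(L_cE_f\) and \(L_{c'}O_f\). These operators commute, and
\begin{equation}
(T_{c,c'}f)\circ g=T_{c,c'}(f\circ g),\qquad
u(T_{c,c'}f)=\frac{1+c'}{1+c}\,u(f).
\label{eq:T}
\end{equation}

\begin{lemma}
\label{lem:multiplier}
Let \(f\in H_{2N}\) be as in \eqref{eq:HB}, and let \(c,c'>0\). Then the nodes
of \(L_cE_f\) are real and larger than \(r_1\). Moreover,
\(T_{c,c'}f\in H_{2N}\) in each of the following cases:
\begin{enumerate}
\item[(i)] \(0\le 1/c'-1/c\le1\);
\item[(ii)] \(c'\ge c\ge r_N/r_1\) and \(u(f)\,c'(1+c)\le c^2\).
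\end{enumerate}
\end{lemma}

\begin{proof}
Write \(E=E_f\), \(O=O_f\), and \(\tau=1/c'-1/c\). The function
\[
\psi=\frac{L_cE}{E}=1+c\sum_{i=1}^N\frac{r_iy}{1+r_iy}
\]
has a positive derivative away from its poles, and \(\psi(0)=1\). So \(L_cE\)
has one simple zero between any two consecutive points \(-1/r_i\), and one more
zero \(y_0\in(-1/r_N,0)\). This proves the first assertion.

We have \(\phi=O/E=\sum_i\mu_i/(1+r_iy)\) with all \(\mu_i>0\). At a zero \(y\)
of \(L_cE\), one has \((L_cE)'=E\psi'\) and \(yE'=-E/c\). Hence the residue of
\(L_{c'}O/L_cE\) at \(y\) has the sign of
\begin{equation}
\frac{L_{c'}O(y)}{c'E(y)}
=\tau\phi(y)+y\phi'(y)
=\sum_{i=1}^N\mu_i\,\frac{\tau+(1-\tau)r_i|y|}{(1+r_iy)^2}.
\label{eq:residue}
\end{equation}
In case (i), all terms are positive.

In case (ii), \(-1/c<\tau\le0\). If \(y\ne y_0\), then
\(r_i|y|>r_1/r_N\ge1/c\), and again all terms are positive. For
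\(\xi=|y_0|\), the equation \(\psi(y_0)=0\) reads
\(\sum_ir_i\xi/(1-r_i\xi)=1/c\), with positive summands. It follows that
\(\xi\sum_ir_i<1/c\) and \(1/(1-r_N\xi)<1+1/c\). By \eqref{eq:u},
\[
\frac{L_{c'}O(y_0)}{O(y_0)}
=1-c'\sum_{i=1}^{N-1}\frac{s_i\xi}{1-s_i\xi}
>1-c'\Bigl(1+\frac1c\Bigr)\frac{u(f)}{c}\ge0 .
\]
Since \(E(y_0)\) and \(O(y_0)\) are positive, \eqref{eq:residue} is positive at
\(y_0\) as well.
\end{proof}

\subsection{Rigidity of Hadamard Factors}

Let \(\mathcal R_D\) be the set of polynomials \(A\) of degree \(D\) with
\(A(0)=1\) and positive nodes \(r_1(A)\le\dots\le r_D(A)\). We set
\(r_i(A)=\infty\) for \(i>D\). The \textit{Schur--Szeg\H{o} composition}
\(A*B\) is obtained from \(A\circ B\) by dividing the coefficient of \(y^j\) by
\(\binom Dj\). It is commutative and associative, and its unit is \((1+y)^D\).
For \(A,\tilde A,B\in\mathcal R_D\), the following facts are known.
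\begin{enumerate}
\item[(S1)] \(A*B\in\mathcal R_D\). Multiplying all nodes of \(A\) by
\(\kappa>0\) multiplies those of \(A*B\) by \(\kappa\).
\item[(S2)] If \(r_i(A)\le r_i(\tilde A)\le r_{i+1}(A)\) for all \(i\), then
the same holds for \(A*B\) and \(\tilde A*B\).
\item[(S3)] If \(r_i(A)\le r_i(\tilde A)\) for all \(i\), then the same holds
for \(A*B\) and \(\tilde A*B\).
\end{enumerate}
They are stated, for the polynomials \(z^DA(-1/z)\), in
\cite[Propositions~2.16, 2.18, and~2.19]{Fujie}. The first goes back to
Szeg\H{o} \cite{Szego}; for the third, see also \cite{AFPU}.

The multiple zeros of \(A*B\) were described in terms of those of \(A\) and
\(B\) by Kostov and Shapiro \cite{KostovShapiro}, see also \cite{Fujie}. We
need a substitute for zeros which are only close to each other. For
\(1\le\ell<D\), put
\[
\kappa_\ell(A)=\min_{1\le i\le D-\ell}\frac{r_{i+\ell}(A)}{r_i(A)} .
\]
The case \(\ell=1\) of the next lemma is the known monotonicity of the
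logarithmic mesh, and our proof iterates the usual interlacing argument for it,
cf.\ \cite[Section~2]{MMP}.

\begin{lemma}
\label{lem:cluster}
If \(A,B\in\mathcal R_D\) and \(1\le\ell<D\), then
\(\kappa_\ell(A*B)\ge\kappa_\ell(A)\).
\end{lemma}

\begin{proof}
Put \(\kappa=\kappa_\ell(A)\). For \(0\le l\le\ell\), let
\(A_l\in\mathcal R_D\) have the nodes
\(\min\{\kappa r_i(A),r_{i+l}(A)\}\), \(1\le i\le D\). Then \(A_0=A\), the
nodes of \(A_\ell\) are \(\kappa r_i(A)\), and
\(r_i(A_l)\le r_i(A_{l+1})\le r_{i+1}(A_l)\). By (S1) and (S2), for
\(i\le D-\ell\),
\[
\kappa\,r_i(A*B)=r_i(A_\ell*B)\le r_{i+1}(A_{\ell-1}*B)\le\dots\le
r_{i+\ell}(A*B).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:rigidity}
Let \(m\ge2\), \(d\ge1\), and \(D>(m+1)d\) be integers, let \(C\ge8D\), and let
\(0<\delta\le C^{-7D}\). Let \(c_1,\dots,c_d\in(0,C-1]\), and let
\(B\in\mathcal R_D\) have all its nodes in \([1,e^\delta]\). Suppose that
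\[
A_1\circ\dots\circ A_m=L_{c_1}\cdots L_{c_d}\,B^{[m]},
\qquad A_1,\dots,A_m\in\mathcal R_D .
\]
Then there are \(\rho_1,\dots,\rho_m>0\) and a partition of \(\{1,\dots,d\}\)
into possibly empty sets \(J_1,\dots,J_m\) such that, for every \(i\),
\begin{enumerate}
\item[(i)] at least \(D-d\) nodes of \(A_i\) lie in
\([\rho_i,e^{m\delta}\rho_i]\),
\item[(ii)]
\(\displaystyle
\Bigl|\,\ln A_i'(0)-\ln\Bigl(D\rho_i\prod_{\nu\in J_i}(1+c_\nu)\Bigr)\Bigr|
\le\frac1C .\)
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textit{(i)}
Let \(B^{*m}\) be the composition of \(m\) copies of \(B\). Its nodes lie in
\([1,e^{m\delta}]\) by (S1) and (S3), and the hypothesis gives
\[
G:=A_1*\dots*A_m=L_{c_1}\cdots L_{c_d}\,B^{*m}.
\]
For \(y<0\), we have \(L_cA=-c|y|^{1-1/c}(|y|^{1/c}A)'\). By Rolle's theorem,
\(L_c\) lowers the number of zeros in a compact subinterval of
\((-\infty,0)\), counted with multiplicity, by at most one. Hence at least
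\(D-d\) nodes of \(G\) lie in \([1,e^{m\delta}]\). Lemma~\ref{lem:cluster} with
\(\ell=D-d-1\) yields \(\kappa_\ell(A_i)\le e^{m\delta}\), which is (i).

\medskip
\noindent\textit{(ii)}
Form \(\tilde A_i\in\mathcal R_D\) by moving \(D-d\) of the nodes in (i) to
\(\rho_i\), and put \(\tilde G=\tilde A_1*\dots*\tilde A_m\). Then
\(e^{-m\delta}r_j(A_i)\le r_j(\tilde A_i)\le r_j(A_i)\), and so, by (S1) and
(S3),
\begin{equation}
e^{-m^2\delta}r_j(G)\le r_j(\tilde G)\le r_j(G),\qquad 1\le j\le D.
\label{eq:nodes}
\end{equation}

The coefficient of \(y^j\) in \(y^l(1+y)^{D-l}\) is
\(\binom Dj\binom jl/\binom Dl\). Therefore, for \(0\le e\le D\), a polynomial
\(\sum_{j=0}^D\binom Djx_jy^j\) is divisible by \((1+y)^{D-e}\) if and only if
\(x_j\) is a polynomial in \(j\) of degree at most \(e\). Consequently,
\[
\tilde A_i=\sum_{j=0}^D\binom Dj\rho_i^jQ_i(j)y^j,
\qquad
\tilde G=\sum_{j=0}^D\binom Dj\rho^jP(j)y^j,
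\]
where \(\deg Q_i\le d\), \(Q_i(0)=1\), \(P=Q_1\cdots Q_m\), and
\(\rho=\rho_1\cdots\rho_m\). By the same equivalence, at least \(D-md\) nodes
of \(\tilde G\) equal \(\rho\). As \((D-md)+(D-d)>D\), some index \(j\)
satisfies both \(r_j(\tilde G)=\rho\) and \(r_j(G)\in[1,e^{m\delta}]\). Thus
\(|\ln\rho|\le m^2\delta\) by \eqref{eq:nodes}.

Next we compare \(P\) with \(Q(z)=\prod_{\nu=1}^d(1+c_\nu z)\). The coefficient
of \(y^j\) in \(G\) is \(\binom DjQ(j)\) times a number in
\([1,e^{mD\delta}]\). Together with \eqref{eq:nodes} and the bound on \(\rho\),
this gives \(|\ln(P(j)/Q(j))|\le2m^2D\delta\le1\), whence
\[
|P(j)-Q(j)|\le4m^2D\delta\,(CD)^d\le C^{2D}\delta,\qquad 0\le j\le D.
\]
In Newton's interpolation formula for \(P-Q\) at \(0,\dots,D\), the coefficient
of \(\binom zl\) is a difference of order \(l\), so its modulus is at most
\(2^lC^{2D}\delta\). The moduli of the coefficients of the polynomial
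\(\binom zl\) add up to \(1\). Hence those of \(P-Q\) add up to at most
\(2^{D+1}C^{2D}\delta\le C^{3D}\delta\).

Write \(Q_i(z)=\prod_{l=1}^d(1+\gamma_{il}z)\) with complex \(\gamma_{il}\),
which may vanish, and consider the monic polynomials
\[
\hat P(z)=z^{md}P(1/z)=\prod_{i,l}(z+\gamma_{il}),\qquad
\hat Q(z)=z^{md}Q(1/z)=z^{(m-1)d}\prod_{\nu}(z+c_\nu).
\]
Let \(U\) be the union of the open discs of radius \(C^{-3}\) centered at the
zeros of \(\hat Q\). On \(\partial U\), we have \(|z|\le C\) and
\[
|\hat P(z)-\hat Q(z)|\le C^{4D}\delta\le C^{-3D}<C^{-3md}\le|\hat Q(z)| .
\]
No convex combination of \(\hat P\) and \(\hat Q\) vanishes on \(\partial U\),
so each component of \(U\) contains equally many zeros of both. The components
have diameter at most \(2DC^{-3}\). Hence the numbers \(\gamma_{il}\) can be
matched bijectively with the entries of the list
\(c_1,\dots,c_d,0,\dots,0\) of length \(md\) so that matched numbers differ by
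at most \(2DC^{-3}\).

Let \(J_i\) consist of those \(\nu\) for which \(c_\nu\) is matched with one of
\(\gamma_{i1},\dots,\gamma_{id}\). The positive number
\(Q_i(1)/\prod_{\nu\in J_i}(1+c_\nu)\) is a product of \(d\) complex numbers
within \(2DC^{-3}\) of \(1\). Its logarithm therefore has modulus at most
\(4dDC^{-3}\le1/(2C)\). Finally, \(\tilde A_i'(0)=D\rho_iQ_i(1)\) and
\(0\le\ln(A_i'(0)/\tilde A_i'(0))\le m\delta\le1/(2C)\).
\end{proof}

\subsection{Reduction from a Subset Product Problem}

Fix \(m\ge2\) and positive integers \(\omega_1,\dots,\omega_k\), all congruent
to \(1\) modulo \(4\), with product \(\Pi\). A \textit{subproduct} is a number
\(\prod_{l\in I}\omega_l\) with \(I\subset\{1,\dots,k\}\); the empty product
\(1\) is included. Choose an integer
\begin{equation}
N\ge(m+1)(k+m)+2,
\label{eq:N}
\end{equation}
and put
\[
Z=N^m2^k\Pi^2,\qquad M=10mZ,\qquad
\Lambda=\frac{(M-2)N}{N-1},\qquad \delta=M^{-14N}.
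\]
Note that \(M\le\Lambda\le2M\). Let \(b\in H_{2N}\) be given by \eqref{eq:HB}
with
\[
a_1=1,\qquad r_i=1+\frac{(2i-1)\delta}{2N},\qquad s_i=1+\frac{i\delta}{N}.
\]
Both lists of nodes have the mean \(1+\delta/2\), so that \(u(b)=(N-1)/N\). For
real \(t\in[1,\sqrt\Pi]\), put \(t_1=t\), \(t_2=\Pi/t\), and \(t_i=1\) for
\(3\le i\le m\), and define
\begin{equation}
f_t=\Bigl(\prod_{i=1}^mT_{M-1,\;\Lambda t_i-1}\Bigr)
\Bigl(\prod_{l=1}^kT_{2\omega_l-1,\;1}\Bigr)\,b^{[m]} .
\label{eq:ft}
\end{equation}
By \eqref{eq:T},
\begin{equation}
u(f_t)=(1-2/M)^m .
\label{eq:uft}
\end{equation}

\begin{lemma}
\label{lem:reduction}
Let \(t\in[1,\sqrt\Pi]\). Then:
\begin{enumerate}
\item[(i)] If \(t\) is a subproduct, then \(f_t\in F_{2N,m}\).
\item[(ii)] If \(t\) is an odd integer and \(f_t\in F_{2N,m}\), then \(t\) is a
subproduct.
\item[(iii)] If \(t\) is a subproduct, then \(\theta\mapsto f_\theta\) maps
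\([1,t]\) continuously and injectively onto a line segment contained in
\(H_{2N}\).
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\textit{(i)}
There is a partition \(I_1,\dots,I_m\) of \(\{1,\dots,k\}\), with
\(I_i=\emptyset\) for \(i\ge3\), such that \(t_i=\prod_{l\in I_i}\omega_l\) for
all \(i\). By Lemma~\ref{lem:multiplier}(i) and \eqref{eq:T},
\[
b_i=\Bigl(\prod_{l\in I_i}T_{2\omega_l-1,\;1}\Bigr)b\in H_{2N},
\qquad u(b_i)=\frac{N-1}{Nt_i}.
\]
The nodes of \(E_{b_i}\) exceed \(1\), and their sum \(E_{b_i}'(0)\) is at most
\(2N2^k\Pi\le M-1\). For \(c=M-1\) and \(c'=\Lambda t_i-1\ge c\), we have
\[
u(b_i)\,c'(1+c)<(M-2)M<c^2 .
\]
Hence \(T_{M-1,\,\Lambda t_i-1}b_i\) is stable by
Lemma~\ref{lem:multiplier}(ii). The Hadamard product of these \(m\) polynomials
is \(f_t\).

\medskip
\noindent\textit{(ii)}
Let \(f_t=g_1\circ\dots\circ g_m\) with \(g_i\in H_{2N}\). Since
\(O_{f_t}(0)=1\), we may rescale the parts \(O_{g_i}\) so that
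\(O_{g_i}(0)=1\). Then \(E_{g_i}\in\mathcal R_N\),
\(O_{g_i}\in\mathcal R_{N-1}\), and \(u(g_i)=O_{g_i}'(0)/E_{g_i}'(0)\).

We apply Lemma~\ref{lem:rigidity} twice with \(d=k+m\) and \(C=M^2\): to the
\(E_{g_i}\) with \(D=N\) and \(B=E_b\), and to the \(O_{g_i}\) with \(D=N-1\)
and \(B=O_b\). Its hypotheses hold by \eqref{eq:N}, the choice of \(\delta\),
and the bounds \(2\omega_l\le M\) and \(\Lambda t_i\le2M\Pi\le M^2\). Denote
the resulting scales by \(\rho_i\) and \(\rho_i'\). By the interlacing in
\eqref{eq:HB}, at least \(N-d-1>d\) nodes of \(O_{g_i}\) lie in
\([\rho_i,e^{m\delta}\rho_i]\), while at most \(d\) of them lie outside
\([\rho_i',e^{m\delta}\rho_i']\). So these intervals meet, and
\(|\ln(\rho_i'/\rho_i)|\le m\delta\).

Lemma~\ref{lem:rigidity}(ii) now shows that
\(|\ln(u(g_i)/V_i)|\le2M^{-2}+m\delta\le1/M\), where
\[
V_i=\frac{N-1}{N}\cdot
\frac{2^{q_i}\prod_{\nu\in K_i}(\Lambda t_\nu)}
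{M^{e_i}\prod_{l\in I_i}(2\omega_l)} .
\]
Here \(K_1,\dots,K_m\) is a partition of \(\{1,\dots,m\}\) into possibly empty
sets, \(I_i\subset\{1,\dots,k\}\), and \(q_i\le k\) and \(e_i\le m\) are
nonnegative integers. We write
\[
V_i=R_i\,M^{|K_i|-e_i}\Bigl(1-\frac2M\Bigr)^{|K_i|},
\qquad
R_i=\Bigl(\frac N{N-1}\Bigr)^{|K_i|-1}
\frac{2^{q_i}\prod_{\nu\in K_i}t_\nu}{\prod_{l\in I_i}(2\omega_l)} .
\]
As \(\prod_{\nu\in K_i}t_\nu\in\{1,t,\Pi/t,\Pi\}\), the number \(R_i\) is a
quotient of two positive integers not exceeding \(Z\).

By \eqref{eq:u} and \eqref{eq:uft}, \((1-2/M)^m<u(g_i)<1\). Since
\(|\ln(1-2/M)|\le3/M\), we obtain
\[
\bigl|\ln R_i+(|K_i|-e_i)\ln M\bigr|\le\frac{6m+1}{M}<\frac1Z .
\]
Because \(|\ln R_i|\le\ln Z<\ln M-1\), this forces \(e_i=|K_i|\). It then
forces \(R_i=1\), for otherwise \(|\ln R_i|\ge\ln(Z/(Z-1))>1/Z\).

Suppose that some \(K_i\) is empty. Then
\((N-1)2^{q_i}=N\prod_{l\in I_i}(2\omega_l)\). Hence \(N\) is a power of two,
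and a comparison of odd parts gives
\(N-1=\prod_{l\in I_i}\omega_l\equiv1\pmod4\). This is impossible for a power
of two \(N\ge4\). Thus every \(K_i\) is a singleton. For the index with
\(K_i=\{1\}\), the equation \(R_i=1\) reads
\(2^{q_i}t=\prod_{l\in I_i}(2\omega_l)\). Since \(t\) is odd,
\(t=\prod_{l\in I_i}\omega_l\).

\medskip
\noindent\textit{(iii)}
The part \(E_{f_\theta}\) does not depend on \(\theta\). The coefficient of
\(y^j\) in \(O_{f_\theta}\) depends on \(\theta\) only through the factor
\[
(1-j+\Lambda\theta j)\Bigl(1-j+\frac{\Lambda\Pi}{\theta}j\Bigr)
=(1-j)^2+\Lambda^2\Pi j^2+\Lambda j(1-j)\Bigl(\theta+\frac\Pi\theta\Bigr).
\]
So \(f_\theta\) is a nonconstant affine function of \(\theta+\Pi/\theta\),
which decreases strictly on \([1,\sqrt\Pi]\). The end points \(f_1\) and
\(f_t\) of the segment are stable by (i) and the Garloff--Wagner theorem. By
the convexity noted after \eqref{eq:HB}, the whole segment is stable.
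\end{proof}

\subsection{The Lower Bounds}

\begin{theorem}
\label{thm:NP}
For every fixed \(m\ge2\), the following problem is NP-hard: given an even
integer \(n\) and a polynomial \(f\in H_n\) with rational coefficients written
in binary, decide whether \(f\in F_{n,m}\).
\end{theorem}

\begin{proof}
In the NP-complete problem \textsc{Exact Cover by 3-Sets}
\cite[Problem~SP2]{GareyJohnson}, one is given a family of three-element
subsets of a finite set \(S\) and asks whether some subfamily is a partition of
\(S\). We may assume that the family covers \(S\). We use the standard encoding
by primes, cf.\ \cite[Problem~SP14]{GareyJohnson}.

Assign the first \(|S|\) odd primes \(\pi_x\) to the elements \(x\in S\). Let
the list \(\omega_1,\dots,\omega_k\) contain two copies of
\(\prod_{x\in\Gamma}\pi_x^2\) for each member \(\Gamma\) of the family, and put
\(t=\prod_{x\in S}\pi_x^2\). Then \(\omega_l\equiv1\pmod4\), the number
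\(\sqrt\Pi\) is a subproduct, and \(t\le\sqrt\Pi\). By unique factorization,
\(t\) is a subproduct if and only if an exact cover exists.

Take equality in \eqref{eq:N}. The numbers \(N\), \(\ln M\), and
\(\ln(1/\delta)\) are bounded by a polynomial in the size of the instance, so
the coefficients of \(f_t\) can be computed from \eqref{eq:ft} in polynomial
time. Lemma~\ref{lem:reduction}(iii), applied to the subproduct \(\sqrt\Pi\),
gives \(f_t\in H_{2N}\). By parts (i) and (ii), \(f_t\in F_{2N,m}\) if and only
if an exact cover exists.
\end{proof}

The second bound does not depend on any hypothesis from complexity theory.

\begin{theorem}
\label{thm:segment}
Let \(m,k\ge2\), and let \(n\ge2(m+1)(k+m)+4\) be even. Then \(H_n\) contains a
line segment whose intersection with \(F_{n,m}\) has at least \(2^{k-1}\)
connected components.
\end{theorem}

\begin{proof}
Take \(N=n/2\) and \(\omega_l=5^{2^{l-1}}\), \(1\le l\le k\). The subproducts
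in \([1,\sqrt\Pi]\) are the numbers \(5^i\) with \(0\le i<2^{k-1}\). Consider
the segment which Lemma~\ref{lem:reduction}(iii) associates with the largest of
them. On this segment, \(f_t\in F_{n,m}\) for \(t=5^i\), whereas
\(f_t\notin F_{n,m}\) for the intermediate values \(t=3\cdot5^i\).
\end{proof}

\begin{corollary}
\label{cor:degree}
Let \(m\ge2\), and let \(n\) be even. Suppose that, for \(f\in H_n\),
membership in \(F_{n,m}\) is determined by the signs of real polynomials
\(P_1,\dots,P_s\) in \(a_1,\dots,a_n\). Then
\[
\sum_{i=1}^s\deg P_i\ \ge\ 2^{\lfloor(n-4)/(2m+2)\rfloor-m-1}-1 .
\]
For \(m=2\), the right-hand side is at least \(2^{n/6-5}-1\).
\end{corollary}

\begin{proof}
Put \(k=\lfloor(n-4)/(2m+2)\rfloor-m\). We may assume \(k\ge2\). The points
\(f_{5^i}\) in the preceding proof bound \(2^{k-1}-1\) disjoint open
subsegments. Since \(F_{n,m}\) is open, each of them meets both \(F_{n,m}\) and
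its complement. Each therefore contains a zero of some \(P_i\) which does not
vanish identically on the line. There are at most \(\sum_i\deg P_i\) such
zeros.
\end{proof}

\section{The Factorization Threshold in Degree Five}
\label{sec:five}

We now show that in degree five the function \(h_f\) of \cite{AAG} decides
factorizability for every \(m\). For a monic quintic with positive
coefficients, the Li\'enard--Chipart criterion \cite{Gantmacher} requires the
positivity of
\[
\Delta_2=a_1a_2-a_3,\qquad
\Delta_4=(a_1a_2-a_3)(a_3a_4-a_2a_5)-(a_1a_4-a_5)^2 .
\]
In the notation \eqref{eq:uvw} and \eqref{eq:h}, this becomes, as in
\cite{AAG},
\begin{equation}
f\in H_5\iff(u,v,w)\in\Omega:=\{\,0<u,v<1,\ 0<w<W(u,v)\,\}.
\label{eq:Omega}
\end{equation}
Every positive triple \((u,v,w)\) occurs, e.g., for
\((a_1,\dots,a_5)=(1,1,u,uw,u^2vw)\).

For \(z=(\alpha,\beta)\in(0,\infty)^2\), write \(u=e^{-\alpha}\) and
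\(v=e^{-\beta}\), and define
\[
\Psi(z)=\ln\bigl(4W(u,v)\bigr),\qquad
\Psi_m(z)=\max_{1/m\le p\le1}\frac{\Psi(pz)}p,\qquad
\chi(\beta)=\ln(2-e^{-\beta}).
\]
The functions \(\Psi\) and \(\Psi_m\) are symmetric in \(\alpha\) and
\(\beta\). The function \(\chi\) is bounded, increasing, and strictly concave
on \([0,\infty)\), with \(\chi(0)=0\) and \(\chi'(0)=1\). The identity
\begin{equation}
4uW(u,v)=1-\Bigl(\frac{1-2u+uv}{1-uv}\Bigr)^2
\label{eq:square}
\end{equation}
shows that
\begin{equation}
\Psi(\alpha,\beta)\le\alpha,\quad\text{with equality if and only if }
\alpha=\chi(\beta).
\label{eq:plane}
\end{equation}
On the diagonal,
\begin{equation}
\Psi(\alpha,\alpha)=2\ln\frac2{1+e^{-\alpha}} .
\label{eq:diagonal}
\end{equation}

\begin{lemma}
\label{lem:explicit}
For \(m\ge1\) and \(z=(\alpha,\beta)\) with \(0<\alpha\le\beta\),
\[
\Psi_m(z)=
\begin{cases}
\Psi(z), & \alpha\le\chi(\beta),\\
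\alpha, & \chi(\beta)\le\alpha\le m\chi(\beta/m),\\
m\Psi(z/m), & m\chi(\beta/m)\le\alpha .
\end{cases}
\]
\end{lemma}

\begin{proof}
Put \(\varphi(p)=\Psi(pz)\). For any \(f\in H_5\) with the parameters \(u,v\),
the functions \(\varphi\) and \(h_f\) differ by an affine function. Hence
\(\varphi''<0\) by \cite[Lemma~2.1]{AAG}, and
\(p^2(\varphi/p)'=p\varphi'-\varphi\) decreases strictly.

The quotient \(\chi(p\beta)/p\) decreases strictly from \(\beta\) to \(0\) on
\((0,\infty)\). If \(\alpha<\beta\), it equals \(\alpha\) at a unique
\(p_0>0\), and \(\varphi/p\) has its maximum \(\alpha\) there by
\eqref{eq:plane}. If \(\alpha=\beta\), put \(p_0=0\); then
\(p\varphi'-\varphi\to0\) as \(p\to0^+\) by \eqref{eq:diagonal}. In both cases,
\(\varphi/p\) increases for \(0<p<p_0\) and decreases for \(p>p_0\). The three
cases of the lemma are \(p_0\ge1\), \(1/m\le p_0\le1\), and \(p_0\le1/m\).
\end{proof}

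The next proof rests on the fact that the gradient of \(\Psi\) is injective
outside two curves. We verify this directly; it is in the spirit of Kapranov's
theorem on the logarithmic Gauss map of discriminants \cite{Kapranov}.

\begin{lemma}
\label{lem:sup}
For \(m\ge1\) and \(z\in(0,\infty)^2\),
\[
\sup\Bigl\{\sum_{i=1}^m\Psi(z_i):\ z_i\in(0,\infty)^2,\
\sum_{i=1}^mz_i=z\Bigr\}=\Psi_m(z).
\]
\end{lemma}

\begin{proof}
We may assume \(\alpha\le\beta\). Extend \(\Psi\) to \([0,\infty)^2\) by
\(\Psi(0)=0\), and by \(-\infty\) at the other boundary points. By
\eqref{eq:plane} and the definition of \(W\), the extension is upper
semicontinuous. So \(\sum_i\Psi(z_i)\) attains a finite maximum \(\sigma\) over
all \(z_i=(\alpha_i,\beta_i)\in[0,\infty)^2\) with sum \(z\). In a maximizer,
every \(z_i\) is either zero or an interior point. We can replace each zero by
\((\varepsilon,\varepsilon)\) and compensate in one interior point. Letting
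\(\varepsilon\to0^+\) and using \eqref{eq:diagonal}, we see that \(\sigma\)
equals the supremum in question.

We first prove \(\sigma\ge\Psi_m(z)\). In the first and third cases of
Lemma~\ref{lem:explicit}, use the tuples \((z,0,\dots,0)\) and
\((z/m,\dots,z/m)\). In the second case, note that \(\sum_i\chi(\beta_i)\)
takes the values \(\chi(\beta)\) and \(m\chi(\beta/m)\) on the simplex
\(\beta_i\ge0\), \(\sum_i\beta_i=\beta\). It therefore takes the value
\(\alpha\). The points \(z_i=(\chi(\beta_i),\beta_i)\) then have the sum \(z\),
and \(\sum_i\Psi(z_i)=\alpha\) by \eqref{eq:plane}.

For the converse, observe that \(\nabla\Psi\) has the same value at all nonzero
points of a maximizer. With \(X=u/(1-u)\) and \(Y=v/(1-v)\), differentiation
gives
\[
\Psi_\alpha=X-\frac{2XY}{1+X+Y},\qquad
\Psi_\beta=Y-\frac{2XY}{1+X+Y},
\]
and hence
\[
\Psi_\alpha-\Psi_\beta=X-Y,\qquad
1-\Psi_\alpha-\Psi_\beta=\frac{1-(X-Y)^2}{1+X+Y}.
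\]
Thus \(X-Y\) has a common value at the nonzero \(z_i\). If this value is not
\(\pm1\), then \(X+Y\) is common as well. So the nonzero \(z_i\) all equal
\(z/j\), where \(j\le m\) is their number, and
\(\sigma=j\Psi(z/j)\le\Psi_m(z)\).

The equation \(X-Y=1\) is equivalent to \(u(2-v)=1\). Therefore the common
value \(1\) means that \(\alpha_i=\chi(\beta_i)\) for all \(i\). Then
\(\sigma=\alpha\) by \eqref{eq:plane}. Since \(\chi\) is concave and
\(\chi(0)=0\), we also have \(\chi(\beta)\le\alpha\le m\chi(\beta/m)\), so
\(\Psi_m(z)=\alpha\). By symmetry, the common value \(-1\) would give
\(\beta_i=\chi(\alpha_i)<\alpha_i\) at the nonzero points, contrary to
\(\alpha\le\beta\).
\end{proof}

\begin{theorem}
\label{thm:five}
Let \(m\ge1\), and let \(f\) be a monic polynomial of degree five with positive
coefficients and \(u,v<1\). The following are equivalent.
\begin{enumerate}
\item[(i)] \(f\in F_{5,m}\).
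\item[(ii)] \(h_f(p)>(mp-1)\ln4\) for some \(p\in[1/m,1]\).
\item[(iii)] \(w<W_m(u,v)\), where \(W_m\) is symmetric and, for \(u\ge v\),
\[
W_m(u,v)=
\begin{cases}
4^{1-m}\,W(u,v), & 1\le u(2-v),\\[2pt]
4^{-m}/u, & u(2-v)\le1\le u^{1/m}(2-v^{1/m}),\\[2pt]
W(u^{1/m},v^{1/m})^m, & u^{1/m}(2-v^{1/m})\le1 .
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then \((u,v,w)\) is a componentwise product of \(m\) triples from
\(\Omega\). Conversely, given such triples, choose \(g_1,\dots,g_{m-1}\) with
the first \(m-1\) of them as parameters, and define \(g_m\) by coefficientwise
division of \(f\) by \(g_1\circ\dots\circ g_{m-1}\). Then \(g_m\) has the last
triple as its parameters, and all \(g_i\) are stable by \eqref{eq:Omega}.

So (i) holds if and only if \(\ln(4^mw)<\sum_i\Psi(z_i)\) for some
\(z_1,\dots,z_m\in(0,\infty)^2\) with sum \(z\). By Lemma~\ref{lem:sup}, this
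means \(\ln(4^mw)<\Psi_m(z)\). Since \(\Psi(pz)=h_f(p)+p\ln w+\ln4\), the last
inequality is (ii). By Lemma~\ref{lem:explicit}, it is also (iii).
\end{proof}

The value \(p=1/m\) in (ii) is the test by the Hadamard root. The theorem also
shows that the half-line property \eqref{eq:AAG} carries over from stability to
factorizability. The infinite differentiability of the threshold, proved in
\cite[Theorem~3.1]{AAG} for \(m=1\), does not.

\begin{corollary}
\label{cor:threshold}
Let \(m\ge2\). For every \(f\in H_5\), there is a number \(p_m(f)\), depending
only on \((u,v,w)\), such that
\[
\{\,q>0:\ f^{[q]}\in F_{5,m}\,\}=(p_m(f),\infty),
\qquad p_*(f)<p_m(f)\le m\,p_*(f).
\]
The function \(p_m\) is of class \(C^1\) on \(\Omega\), but not of class
\(C^2\).
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:five}, \(f^{[q]}\in F_{5,m}\) if and only if
\[
\Theta(q):=\Psi_m(qz)-q\ln w-m\ln4
=\max_{1/m\le p\le1}\frac{h_f(pq)-(mp-1)\ln4}{p}
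\]
is positive. On the two curves which separate the cases of
Lemma~\ref{lem:explicit}, the adjacent expressions have the value \(\alpha\)
and the gradient \((1,0)\), by \eqref{eq:plane}. Near the diagonal,
\(\Psi_m(z)=m\Psi(z/m)\). Hence \(\Psi_m\) is of class \(C^1\).

The concave function \(q\mapsto\Psi(qz)\) has a finite limit at infinity, so it
is nondecreasing. The same then holds for \(q\mapsto\Psi_m(qz)\), and
\(\Theta'\ge-\ln w>0\). For \(q=p_*(f)\), we have \(h_f(pq)<0\) if \(p<1\) and
\(h_f(q)=0\), whence \(\Theta(q)<0\). For \(q=mp_*(f)\), the choice \(p=1/m\)
gives \(\Theta(q)\ge0\). Thus \(\Theta\) has a unique zero \(p_m(f)\) in the
stated range. It is a \(C^1\)-function of \((u,v,w)\) by the Implicit Function
Theorem, and \(\partial_wp_m\ne0\).

Fix \(u,v\in(0,1)\) with \(u(2-v)=1\). There \(W_m=4^{1-m}W<W\). Near this
point, the graph of \(W_m\) therefore lies in \(\Omega\) and is the level set
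\(p_m=1\). If \(p_m\) were of class \(C^2\), then so would be \(W_m\) near this
point. But \(4^muW_m\) equals \(1\) on one side of the curve \(u(2-v)=1\) and
is given by \eqref{eq:square} on the other. Its second derivative with respect
to \(u\) thus has a jump.
\end{proof}

The following examples show that both bounds on \(p_m/p_*\) are best possible.

\begin{example}
If \(u=v\), then the third case of Theorem~\ref{thm:five}(iii) applies to all
powers of \(f\), and \(p_m(f)=mp_*(f)\). For \((x+1)^5\), one has
\(u=v=\frac15\) and \(p_*\approx0.5195\) \cite{AAG}. Hence \((x+1)^5\) has no
Hadamard factorization at all.
\end{example}

\begin{example}
The polynomials
\[
x^5+x^4+10x^3+9x^2+24x+19,\qquad x^5+x^4+10x^3+9x^2+9x+1
\]
have \((\Delta_2,\Delta_4)=(1,1)\) and \((1,7)\), so they are stable. Their
Hadamard product is
\[
f(x)=x^5+x^4+100x^3+81x^2+216x+19,
\]
and
\(\Delta_4(f^{[1/2]})=9\sqrt{216}-10\sqrt{19}-(\sqrt{216}-\sqrt{19})^2
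\approx-18.2\). Thus \(f\) has a Hadamard factorization, although its Hadamard
square root is not stable.
\end{example}

\begin{example}
Let \(m\ge2\) and \(0<\varepsilon<1\). The triples
\((1-\varepsilon,1-\varepsilon,\frac14)\) and
\((1-\varepsilon,\frac12,\frac\varepsilon2)\) belong to \(\Omega\), because
\(W(u,u)=(1+u)^{-2}\) and \(W(u,v)>(1-u)(1-v)\). Take \(m-1\) factors with the
first triple and one with the second. Their product
\(g_\varepsilon\in F_{5,m}\) has \(u=(1-\varepsilon)^m\), \(v\le\frac12\), and
\(w=4^{1-m}\varepsilon/2\). For fixed \(p\in(0,1)\) and all sufficiently small
\(\varepsilon\),
\[
W(u^p,v^p)\le\frac{m\varepsilon}{(1-2^{-p})^2}<w^p .
\]
Hence \(p_*(g_\varepsilon)\to1\) as \(\varepsilon\to0^+\). Since
\(p_m(g_\varepsilon)<1\), the ratio \(p_m/p_*\) tends to \(1\). In particular,
the bound \(p_*<1\) of \cite{AAG} cannot be lowered even for products of any
prescribed number of stable factors.
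\end{example}

\section{Conclusion}
\label{sec:conclusion}

In degree four, a stable polynomial is a Hadamard product of \(m\) stable
polynomials exactly when its \(m\)-th Hadamard root is stable. For \(m\ge2\),
this test is no longer necessary in degree five, but the scalar function behind
it still gives a complete answer once it is compared with the line
\((mp-1)\ln4\). In unbounded degree, the problem is NP-hard, so no criterion
can be evaluated in polynomial time unless \(\mathrm P=\mathrm{NP}\). In even
degrees, polynomial sign criteria need an exponential degree sum.

Several questions remain. We have not determined \(F_{6,m}\), and the
construction in Section~\ref{sec:main} was carried out for even degrees only.
It also uses extremely tight clusters of zeros, so it gives no lower bound for
approximate factorization with a fixed tolerance. Finally, we do not know
whether the problem in Theorem~\ref{thm:NP} belongs to NP.

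\begin{thebibliography}{99}

\bibitem{Alsaafin}
F.~Alsaafin, D.~Al-Saafin, and J.~Garloff.
A study of the validity of Oppenheim's inequality for Hurwitz matrices
associated with Hurwitz polynomials.
\emph{Electron. J. Linear Algebra}, 40:574--584, 2024.

\bibitem{AAG}
R.~Alseidi, R.~Alsaidi, and J.~Garloff.
Invariance of Hurwitz-stability of polynomials of degree five under positive
Hadamard powers. arXiv:2609.16920, 2026.

\bibitem{AFPU}
O.~Arizmendi, K.~Fujie, D.~Perales, and Y.~Ueda.
\(S\)-transform in finite free probability. Preprint, 2024.

\bibitem{BialasCiezKudra}
S.~Bia{\l}as, L.~Bia{\l}as-Cie\.z, and M.~Kudra.
On the Hurwitz stability of noninteger Hadamard powers of stable polynomials.
\emph{Linear Algebra Appl.}, 2024.

\bibitem{BialasGora2020}
S.~Bia{\l}as and M.~G\'ora.
On the existence of Hurwitz polynomials with no Hadamard factorization.
arXiv:2001.02676, 2020.

\bibitem{BialasGora2021}
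S.~Bia{\l}as and M.~G\'ora.
The generalized Hadamard product of polynomials and its stability.
\emph{Linear Multilinear Algebra}, 69, 2021. Numbering as in arXiv:1905.07452.

\bibitem{Fujie}
K.~Fujie.
Regularity and convergence properties of finite free convolutions.
arXiv:2505.15575, 2025.

\bibitem{Gantmacher}
F.~R. Gantmacher.
\emph{The Theory of Matrices}, Vol.~II. Chelsea, New York, 1959.

\bibitem{GareyJohnson}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, San Francisco, 1979.

\bibitem{GarloffSrinivasan}
J.~Garloff and B.~Srinivasan.
The Hadamard factorization of Hurwitz and Schur stable polynomials.
In R.~Jeltsch and M.~Mansour, editors, \emph{Stability Theory}, pages 19--21.
Birkh\"auser, 1996.

\bibitem{GarloffWagner}
J.~Garloff and D.~G. Wagner.
Hadamard products of stable polynomials are stable.
\emph{J. Math. Anal. Appl.}, 202:797--809, 1996.

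\bibitem{Kapranov}
M.~M. Kapranov.
A characterization of \(A\)-discriminantal hypersurfaces in terms of the
logarithmic Gauss map. \emph{Math. Ann.}, 290:277--285, 1991.

\bibitem{KostovShapiro}
V.~Kostov and B.~Shapiro.
On Schur--Szeg\H{o} composition of polynomials. arXiv:math/0605377, 2006.

\bibitem{Kudra}
M.~Kudra.
The idealizer of the semigroup of stable polynomials. arXiv:2605.07628, 2026.

\bibitem{Loredo}
C.~A. Loredo-Villalobos and B.~Aguirre-Hern\'andez.
Necessary conditions for Hadamard factorizations of Hurwitz polynomials.
\emph{Automatica}, 47:1409--1413, 2011.

\bibitem{MMP}
A.~Mart\'inez-Finkelshtein, R.~Morales, and D.~Perales.
Real roots of hypergeometric polynomials via finite free convolution.
arXiv:2309.10970, 2023.

\bibitem{Szego}
G.~Szeg\H{o}.
Bemerkungen zu einem Satz von J.~H. Grace \"uber die Wurzeln algebraischer
Gleichungen. \emph{Math. Z.}, 13:28--55, 1922.

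\end{thebibliography}
\end{document}
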